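# On Uniformly Elliptic Controller-and-Stopper Games without a Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum game of control and stopping of Bayraktar and Huang, in which controls are adapted to the driving Brownian motion and the stopper uses non-anticipating strategies. The game has a value when the stopping cost is continuous. We show that one discontinuity can destroy the value, even if the state is a martingale whose volatility is chosen from two constant invertible matrices $a_0,a_1$. Suppose that $a_0a_0'$ and $a_1a_1'$ are not proportional and that $a_1-a_0$ has rank at least two. Then for every $\varepsilon>0$ there is an upper semicontinuous cost with values in $[0,1]$, smooth off the origin, for which the lower value at the origin is $0$ and the upper value is at least $1-\varepsilon$. For every other invertible pair, the game has a value for all bounded nonnegative upper semicontinuous costs that are continuous off the origin.

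## 1. Introduction

Two players observe the $\mathbb R^d$-valued process
$$X_s=x+\int_t^s\alpha_r\,dW_r,\qquad s\in[t,T].\tag{1.1}$$
The controller chooses the volatility $\alpha$, which is adapted to the Brownian motion $W$ and takes values in a compact set $M$ of invertible matrices. The stopper chooses a time $\tau$ and pays the controller $g(X_\tau)$. If the controller commits first, we obtain the lower value $V$. If the stopper commits first, to a strategy that may react to the past of both $W$ and $\alpha$, we obtain the upper value $U\ge V$.

Such games go back to Maitra and Sudderth [14]. Karatzas and Sudderth [9] treat one-dimensional diffusions, and Karatzas and Zamfirescu [10] treat drift control in any dimension. Bayraktar and Huang [3] allow controlled, possibly degenerate, volatility. They prove that $U=V$ for Lipschitz coefficients and continuous $g$, and they characterize the value by an obstacle problem; see also [6]. Nutz and Zhang [16] and Bayraktar and Yao [4] obtain a value for path-dependent games posed on sets of mutually singular laws. Perninge [17, 18] has recently treated path-dependent games with Brownian-adapted controls. These extensions all assume a form of uniform continuity of the payoff, at least locally and from one side.

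Brownian-adapted controls are known to be restrictive, because of the equations without strong solutions found by Tsirelson [20] and Barlow [2]. Wang and Zhang [21] use Barlow's equation to exhibit a control problem with no optimal strong control. Closest in spirit to our work, Cox and Robinson [7] study a planar martingale control problem whose optimal feedback equation has no strong solution from the origin. There, the strong and weak values still agree. We know of no earlier example in which the game of [3] has uniformly elliptic dynamics and no value.

In this paper, we show that the continuity of $g$ in [3] cannot be given up even at one point. The set $M$ must satisfy two conditions, (A1) and (A2) below. For $M=\{a_0,a_1\}$, they say that $a_0a_0'$ and $a_1a_1'$ are not proportional and that $\operatorname{rank}(a_1-a_0)\ge2$. An example is the pair $I$ and $\operatorname{diag}(1+\eta,1-\eta)$ in the plane, for any $\eta\in(0,1)$. Under these conditions, Theorem 6.1 gives a cost $0\le g\le1$, smooth off the origin and with $g(0)=1$, such that
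$$V(t,0)=0,\qquad U(t,0)\ge1-\varepsilon\qquad\text{for all }t<T.$$
It also gives a time-dependent cost, smooth off one time slice $\{t=t_*\}$, with the same gap at every point of $[0,t_*]\times\mathbb R^d$.

For two actions, the conditions are sharp. If either fails, the game has a value for every bounded upper semicontinuous $g:\mathbb R^d\to\mathbb R_+$ that is continuous off the origin (Theorem 6.2). In particular, the obstacle problem does not determine whether the value exists (Remark 6.1).

Our cost vanishes on fields of small balls, called traps, which accumulate at the origin. As in the crushed ice problem [19], such a field acts like a killing rate. The fundamental solution of Armstrong, Sirakov and Smart [1] shows that the controller can make this rate very small by reacting to nearby traps. He can therefore avoid all traps, with high probability, from any positive time on. This defeats every stopping strategy.

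No Brownian-adapted control, however, avoids the traps from the start. To prove this we resample $W$ on a short initial interval, as in the coupling criteria of Vershik and Tsirelson (see [8]). The resulting copies of the state see unrelated trap configurations. To survive they must use different controls, which drives them apart. We propagate this separation from each scale to the next, up to a scale that does not depend on the resampled interval. That is impossible for a function of $W$.

Section 2 contains the set-up and two estimates for small balls. In Section 3 we define the game and construct the costs. Sections 4 and 5 bound $V$ and $U$, and Section 6 proves the main theorems. Two lemmas are proved in the Appendix.

### 1.1. Notation

- For a matrix $a$, we write $a'$ for its transpose, $|a|$ for its Frobenius norm and $\|a\|$ for its operator norm. We set $\mathcal L^a\varphi:=\frac12\operatorname{Tr}[aa'\nabla^2\varphi]$.
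- $B(z,r)$ and $\bar B(z,r)$ are the open and closed Euclidean balls.
- $\chi:\mathbb R^d\to[0,1]$ is a fixed smooth, radially nonincreasing function, equal to $1$ on $\bar B(0,\frac12)$ and supported in $B(0,1)$.
- $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $M$ and $T$.

## 2. Preliminaries

### 2.1. The Set-up

Let $W$ be the canonical $d$-dimensional Brownian motion, and let $\mathbb F^t$ be the augmented filtration of its increments after time $t$. Let $\mathcal A_t$ be the set of $\mathbb F^t$-progressively measurable $M$-valued processes, and $\mathcal T_t$ the set of $\mathbb F^t$-stopping times with values in $[t,T]$. We write $X^{t,x,\alpha}$ for the process (1.1). Consider the following conditions.

**(A1)** The matrices $aa'$, $a\in M$, are not all proportional to one another. In particular, $d\ge2$.

**(A2)** There is an invertible matrix $S$ such that $|S(a-\tilde a)|^2\ge2\|S(a-\tilde a)\|^2$ for all $a,\tilde a\in M$.

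**Remark 2.1.** For $M=\{a_0,a_1\}$ with $a_0\ne a_1$, (A2) is equivalent to $\operatorname{rank}(a_1-a_0)\ge2$. Indeed, the two norms agree on matrices of rank one, and one can always choose $S$ so that the nonzero singular values of $S(a_1-a_0)$ equal $1$. Convex sets can also satisfy both conditions. For $d=2$ and $\eta\in(0,1)$, take all $I+A$ with $A$ symmetric, traceless and $\|A\|\le\eta$.

In Subsections 2.2, 3.1 and 3.2 and in Sections 4 and 5, we assume (A1) and (A2). There we replace $X$ by $SX$, so that $S=I$.

Let $Y$ be a continuous martingale in $\mathbb R^d$ with $Y_0=0$ and $cI\le d\langle Y\rangle_t/dt\le CI$, and let $\sigma_R$ be its exit time from $B(0,R)$. Doob's inequality and Krylov's estimate [11, Section 2.2] give, for Borel $f$,
$$\mathbb P(\sigma_R\le t)\le \frac{Ct}{R^2},\qquad \mathbb E\int_0^{\sigma_R}|f(Y_t)|\,dt\le CR\,\|f\|_{L^d(B(0,R))}.\tag{2.1}$$

**Remark 2.2 (sampled feedback).** Let $f(s,y,a)$ be bounded and uniformly continuous, and let $a^*(s,y)$ be a Borel minimizer over $M$. Given a time grid, let $\underline s$ be the last grid point not exceeding $s$. We call $a^*(\underline s,X_{\underline s})$ the *sampled feedback* for $f$. It defines a control by induction over the grid, with no equation to solve. Since $\mathbb E|X_s-X_{\underline s}|^2\le C(s-\underline s)$,
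$$\mathbb E\int\Big(f\big(s,X_s,a^*(\underline s,X_{\underline s})\big)-\min_{a\in M}f(s,X_s,a)\Big)ds\to0$$
as the mesh tends to zero, uniformly in the control that drives $X$.

### 2.2. The Fundamental Solution

**Lemma 2.1.** *There are $\gamma>d-2$ and a positive function $\Phi\in C^2(\mathbb R^d\setminus\{0\})$, homogeneous of degree $-\gamma$, such that $\min_{a\in M}\mathcal L^a\Phi=0$.*

*Proof.* See Appendix A.1. ∎

The next lemma says that no control can keep the state near a small ball for long without hitting it.

**Lemma 2.2.** *There is a constant $\ell_0$ with the following property. Let $0<\rho\le h$, and let $Z$ be a finite set whose points are at least $\ell_0h$ apart. Let $X$ be a controlled process, and let $\tau_1\le\tau_2\le T$ be stopping times with $\operatorname{dist}(X_t,Z)\ge\rho$ on $[\tau_1,\tau_2)$. Then*
$$\mathbb E\int_{\tau_1}^{\tau_2}1_{\{\operatorname{dist}(X_t,Z)\le(\sqrt d+1)h\}}\,dt\le Ch^{\gamma+2}\rho^{-\gamma}.$$

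*Proof.* Let $u_0$ be the minimum of $\Phi$ on $\{0<|y|\le\sqrt d+1\}$. Take a convex $G\in C^2(\mathbb R_+)$ with $G=0$ on $[0,u_0/2]$ and $G''(u)=u^{-2}$ for $u\ge u_0$. Then $0\le G'\le C$, and $G\circ\Phi$ is supported in some ball $B(0,\ell_0/2)$. Homogeneity gives $|\nabla\Phi(y)|\ge\gamma\Phi(y)/|y|$. Hence, for every $a\in M$,
$$\mathcal L^a(G\circ\Phi)=G'(\Phi)\mathcal L^a\Phi+\tfrac12G''(\Phi)|a'\nabla\Phi|^2\ge c\,1_{\{|y|\le\sqrt d+1\}}.$$
The function $w(y):=h^2\sum_{z\in Z}G(\Phi((y-z)/h))$ lies between $0$ and $Ch^{\gamma+2}\rho^{-\gamma}$ wherever $\operatorname{dist}(y,Z)\ge\rho$. Apply Itô's formula to $w(X)$ on the event $\{\tau_1<\tau_2\}$. ∎

In the other direction, a suitable control avoids small balls that are far enough apart.

**Lemma 2.3.** *Let $B(z,L_z)$, $z\in Z$, be disjoint balls, and let $0<\rho_z\le L_z/2$. Suppose that $(\rho_z,L_z)$ takes finitely many values and that $\rho_z^\gamma\le\lambda L_z^{\gamma+2}$ for some $\lambda\le1$. Set*
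$$O:=\bigcup_z\bar B(z,\rho_z),\qquad O^+:=\bigcup_z\bar B(z,L_z^{1+2/\gamma}).$$
*Then, for any time $s$, every control can be modified on $[s,T]$ so that*
$$\mathbb P(X_r\in O\text{ for some }r\in[s,T])\le\mathbb P(X_s\in O^+)+C\lambda.$$

*Proof.* Note that $O\subseteq O^+$. Put $w(y):=\sum_z(\rho_z/L_z)^\gamma(\chi\Phi)((y-z)/L_z)\ge0$. The summands have disjoint supports, so Lemma 2.1 gives
$$w\ge c\ \text{ on }\partial O,\qquad w\le C\lambda\ \text{ off }O^+,\qquad\min_a\mathcal L^aw\le C\lambda\ \text{ off }Z.$$
Change $w$ in the interior of $O$ so that its second derivatives are bounded and uniformly continuous. From time $s$ on, use the sampled feedback for $\mathcal L^aw$. Let $\tau$ be the first time in $[s,T]$ at which $X\in O$, or $T$ if there is none. For a fine enough grid, Itô's formula and Remark 2.2 give $\mathbb E[w(X_\tau);X_s\notin O^+]\le C\lambda$. The claim follows from Markov's inequality. ∎

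## 3. Problem Formulation

Let $\Pi_{t,T}$ be the set of admissible stopping strategies of [3, Definition 3.1]. Each $\pi\in\Pi_{t,T}$ maps $\mathcal A_t$ into $\mathcal T_t$ and is non-anticipating:
$$\alpha=\tilde\alpha\text{ on }[t,s)\quad\Longrightarrow\quad\{\pi[\alpha]\le s\}=\{\pi[\tilde\alpha]\le s\}\ \text{ a.s.},\qquad s\in[t,T].\tag{3.1}$$
Our counterexamples use no other property of strategies. By [3, Example 1], every non-anticipating Borel stopping rule applied to the path of $X^{t,x,\alpha}$ is admissible.

For a bounded Borel cost $g\ge0$, which may depend on time, set
$$U(t,x):=\inf_{\pi\in\Pi_{t,T}}\sup_{\alpha\in\mathcal A_t}\mathbb E\,g\big(\pi[\alpha],X^{t,x,\alpha}_{\pi[\alpha]}\big),\qquad V(t,x):=\sup_{\alpha\in\mathcal A_t}\inf_{\tau\in\mathcal T_t}\mathbb E\,g\big(\tau,X^{t,x,\alpha}_\tau\big).$$
If $g=g(x)$ is continuous, then $U=V$ by [3, Theorem 6.1], and this function is a viscosity solution of
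$$\max\Big\{-\partial_tw-\max_{a\in M}\mathcal L^aw,\ w-g\Big\}=0,\qquad w(T,\cdot)=g.\tag{3.2}$$
By [3, Proposition 6.1], it lies below every bounded continuous supersolution.

### 3.1. The Traps

Set $\nu:=\gamma+2-d>0$, $q:=6+7d/\nu$ and $\mu:=2dq+(1+q(\gamma+2))/\gamma$. Given a small $\delta_1>0$, define $\delta_{k+1}:=\delta_k^\mu$ and
$$t_k:=\delta_k^4,\qquad \ell_k:=\delta_k^{-7/\nu},\qquad b_k:=\delta_k^q=\delta_k^6\ell_k^{-d},\qquad r_k:=\delta_{k+1}^4,$$
$$h_k:=\big\lceil\exp(\delta_{k+1}^{-2})\big\rceil^{-1},\qquad L_k:=\ell_kh_k,\qquad R_k:=\lceil\delta_{k+1}^{-3}\rceil h_k,\qquad\rho_k:=(\delta_kL_k^{\gamma+2})^{1/\gamma}.$$
The numbers in the first row are powers of $\delta_k$. Those in the second row are exponentially small in $\delta_{k+1}^{-2}$. The definitions give
$$h_k^{\gamma+2}\rho_k^{-\gamma}=b_k,\qquad\delta_{k+1}^{1/(2d)}\le b_k,\qquad\delta_{k+1}^\gamma\le\delta_kb_k^{\gamma+2}.\tag{3.3}$$
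We always take $\delta_1$ sufficiently small, so that, for instance, $t_1\le T$, $\ell_k\ge\ell_0$ and $\rho_k\le h_k$. The constants $c$ and $C$ never depend on $k$ or $\delta_1$.

The traps of level $k$ will have radius $\rho_k$ and spacing $L_k$. We place them so that the configurations seen from two separated points have almost no positive correlation.

**Lemma 3.1.** *For each $k$ there are a $4\mathbb Z^d$-periodic set $Z_k\subset h_k\mathbb Z^d$, whose points are more than $L_k$ apart, and a number $p_k\in[c\ell_k^{-d},1]$ with the following property. Let $\Gamma_k:=Z_k+[0,h_k)^d$, $\psi_k:=1_{\Gamma_k}-p_k$ and $Q_k:=[-R_k,R_k)^d$. Then*
$$\frac1{|Q_k|}\int_{Q_k}\psi_k(x+y)\,\psi_k(\tilde x+y)\,dy\le\delta_{k+1}\qquad\text{whenever }3L_k\le|x-\tilde x|\le1.\tag{3.4}$$

*Proof.* See Appendix A.2. ∎

The *traps of level $k$* are the balls $\bar B(z,\rho_k)$, $z\in Z_k$. We set
$$I_k:=[t_k/2,t_k],\qquad Z_k(x):=\{z\in Z_k: b_k\le|z-x|\le\delta_k\}.$$

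### 3.2. The Stopping Costs

The first cost is
$$\hat g(x):=1-\sum_{k\ge1}\sum_{z\in Z_k(0)}\chi\Big(\frac{x-z}{2\rho_k}\Big).$$
For the second, fix $t_*\in[0,T)$ and take $\delta_1$ so small that $t_*+2t_1\le T$. Let $\chi_k:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $I_k$ and supported in $(t_k/4,2t_k)$. Set
$$\tilde g(t,x):=1-\sum_{k\ge1}\chi_k(t-t_*)\sum_{z\in Z_k}\chi\Big(\frac{x-z}{2\rho_k}\Big).$$
In each sum the terms have disjoint supports, so both costs take values in $[0,1]$. The cost $\hat g$ is smooth off the origin, and $\hat g(0)=1$. The cost $\tilde g$ is smooth off $\{t=t_*\}$ and equals $1$ for $t\le t_*$. Both are therefore upper semicontinuous.

## 4. Vanishing of $V$

In this section we show that every control hits the traps immediately (Proposition 4.1). Fix $x\in\mathbb R^d$ and $\alpha\in\mathcal A_0$, and define
$$\zeta:=\inf\big\{t:\ t\in I_k\text{ and }\operatorname{dist}(X^{0,x,\alpha}_t,Z_k(x))\le\rho_k\text{ for some }k\big\},$$
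with $\inf\emptyset=\infty$. After a modification on a null set, $\alpha$ is a non-anticipating Borel functional $\alpha(W)$.

Let $\xi^0,\xi^1,\xi^2,W$ be independent Brownian motions. For $s>0$ and $i=0,1,2$, set
$$W^i_t:=\xi^i_{t\wedge s}+W_t-W_{t\wedge s},\qquad X^i_t:=x+\int_0^t\alpha_r(W^i)\,dW^i_r,$$
and let $\zeta^i$ be the corresponding copy of $\zeta$. The $W^i$ are exchangeable, and each is a Brownian motion in their joint augmented filtration. Given $W^0$, the paths $W^1$ and $W^2$ are independent and identically distributed. For $t_k\ge s$, define
$$\eta_k^{ij}:=\inf\{t\ge s:|X^i_t-X^j_t|\ge r_k\},\qquad u_k:=\mathbb P(\zeta^1>t_k,\ \eta_k^{10}>t_k).$$
Thus $u_k$ is the probability that one copy survives until $t_k$ while staying close to another.

Condition (A2) is used only in the next lemma.

**Lemma 4.1.** *Let $D:=X^1-X^2$, let $0<r'<r<1$, and let $\eta\ge s$ be a stopping time. The probability that $r\le|D_\eta|<1$ and that $|D|$ then reaches $r'$ before $1$ is at most $\log(1/r)/\log(1/r')$.*

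*Proof.* After time $s$ we have $dD=N\,dW$, where $N:=\alpha(W^1)-\alpha(W^2)$. By (A2), the drift of $\log|D|$ satisfies
$$\frac{|N|^2}{2|D|^2}-\frac{|N'D|^2}{|D|^4}\ge0.$$
So $-\log|D|$ is a nonnegative supermartingale from time $\eta$ until $|D|$ leaves $(r',1)$. Optional sampling gives the bound. ∎

The following lemma is the main step. It carries separation from one scale to the next larger one.

**Lemma 4.2.** *If $s\le t_{k+1}$ and $u_{k+1}\le\delta_{k+1}$, then $u_k\le\delta_k$.*

*Proof.* We drop the index $k$ from $\delta,\ell,b,h,L,R,\rho,p,\psi,\Gamma,Q$. Write $\delta':=\delta_{k+1}$ and $\kappa:=(\delta')^{1/(2d)}$. For $i=1,2$, let $\sigma^i$ be the exit time of $X^i$ from $B(x,\delta/2)$, and put $\theta^i:=\zeta^i\wedge\sigma^i\wedge\eta_k^{i0}$. By (2.1),
$$u_k\le\mathbb P(\theta^1>t_k)+C\delta^2.\tag{4.1}$$
Divide $I_k$ into intervals $[v,v+\Delta]$ of a common length $\Delta\in[\kappa R^2/2,\kappa R^2]$. We will estimate
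$$\Sigma:=\sum_v\mathbb E\Big[1_{\{\theta^1>v\}}\int_v^{v+\Delta}1_\Gamma\big(X^1_v+X^0_t-X^0_v\big)\,dt\Big]$$
from both sides.

**Step 1: surviving copies are separated.** We claim that, for each $v$,
$$\mathbb P\big(\theta^1>v,\ \theta^2>v,\ |X^1_v-X^2_v|<3L\big)\le2\delta'.\tag{4.2}$$
On this event, $\zeta^1>v\ge t_{k+1}$ and $|X^1-X^2|<1$ on $[0,v]$. By exchangeability, the part of the event where $\eta^{12}_{k+1}>t_{k+1}$ has probability at most $u_{k+1}\le\delta'$. By Lemma 4.1, the remaining part has probability at most
$$\frac{\log(1/r_{k+1})}{\log(1/(3L))}\le C(\delta')^2\log(1/\delta')\le\delta'.$$

**Step 2: a lower bound for $\Sigma$.** Fix $v$ and define, by integrating over $\xi^1$,
$$\Psi(y):=\mathbb E\big[1_{\{\theta^1>v\}}\psi(X^1_v+y)\,\big|\,W^0\big].$$
This function is jointly measurable, is bounded by $1$ in absolute value, and depends on $W^0$ only through its path on $[0,v]$. Conditional independence gives
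$$\Psi(y)^2=\mathbb E\big[1_{\{\theta^1>v,\,\theta^2>v\}}\psi(X^1_v+y)\psi(X^2_v+y)\,\big|\,W^0\big].$$
By (3.4) and (4.2), it follows that
$$\mathbb E\,\frac1{|Q|}\int_Q\Psi(y)^2dy\le3\delta'.$$
Condition on the path of $W^0$ up to time $v$, and apply both parts of (2.1) to $X^0_t-X^0_v$. Since $|\Psi|^d\le\Psi^2$, Jensen's inequality yields
$$\mathbb E\int_v^{v+\Delta}|\Psi(X^0_t-X^0_v)|\,dt\le\frac{C\Delta^2}{R^2}+CR^2(\delta')^{1/d}\le C\kappa\Delta.$$
Now $1_\Gamma=p+\psi$, and $X^0$ is a function of $W^0$. So the $v$-th term of $\Sigma$ equals
$$p\Delta\,\mathbb P(\theta^1>v)+\mathbb E\int_v^{v+\Delta}\Psi(X^0_t-X^0_v)\,dt.$$
Summing over $v$, and using $pt_k\ge cb\delta^{-2}$ and $\kappa\le b$, we get
$$\Sigma\ge cb\,\delta^{-2}\,\mathbb P(\theta^1>t_k)-Cb.\tag{4.3}$$

**Step 3: an upper bound for $\Sigma$.** Write $\theta:=\theta^1$ and $D:=X^1-X^0$, so that
$$X^1_v+X^0_t-X^0_v=X^1_t-(D_t-D_v).$$
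Suppose that $\theta>v$, that $t\in[v,v+\Delta]$, and that this point lies in $\Gamma$. Then at least one of the following holds:

- (a) $\theta\le v+\Delta$;
- (b) $\theta>t$ and $|D_t-D_v|>h$;
- (c) $\theta>t$ and $|X^1_t-x|\le2b$;
- (d) $\theta>t$ and $\operatorname{dist}(X^1_t,Z_k(x))\le(\sqrt d+1)h$.

Indeed, if (a)–(c) fail, then $X^1_t$ is within $(\sqrt d+1)h$ of some $z\in Z_k$, and $2b<|X^1_t-x|<\delta/2$ forces $z\in Z_k(x)$.

Case (a) occurs for at most one $v$, so it contributes at most $\Delta\le b$ to $\Sigma$. By Chebyshev's inequality and the orthogonality of martingale increments, case (b) contributes at most
$$\frac\Delta{h^2}\sum_v\mathbb E|D_{(v+\Delta)\wedge\theta}-D_{v\wedge\theta}|^2=\frac\Delta{h^2}\,\mathbb E|D_{t_k\wedge\theta}-D_{(t_k/2)\wedge\theta}|^2\le\frac{4R^2r_k^2}{h^2}\le C(\delta')^2\le b.$$
Here we used that $|D|\le r_k$ on $[t_k/2,t_k\wedge\theta]$ when $\theta>t_k/2$. Case (c) contributes at most $Cb$, by Krylov's estimate in the unit ball. Case (d) contributes at most $Ch^{\gamma+2}\rho^{-\gamma}=Cb$, by Lemma 2.2 with $\tau_1=(t_k/2)\wedge\theta$ and $\tau_2=t_k\wedge\theta$.

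Thus $\Sigma\le Cb$. By (4.3), $\mathbb P(\theta^1>t_k)\le C\delta^2$, and (4.1) gives $u_k\le C\delta^2\le\delta$. ∎

**Proposition 4.1.** *For every $x\in\mathbb R^d$ and $\alpha\in\mathcal A_0$, we have $\zeta=0$ a.s.*

*Proof.* Fix $n$, and let $Y$ be the difference of two independent copies of $X^{0,x,\alpha}$. By (2.1) with $R=1$,
$$\int_0^{t_n}\mathbb P(|Y_s|<r_n)\,ds\le Cr_n+Ct_n^2\le t_n\delta_n.$$
Hence there is $s_n\in(0,t_n]$ with $\mathbb P(|Y_{s_n}|<r_n)\le\delta_n$. Carry out the resampling with $s=s_n$. Then $X^1_s-X^0_s$ has the law of $Y_s$, so $u_n\le\delta_n$. By Lemma 4.2, $u_k\le\delta_k$ for all $k\le n$. Therefore
$$\mathbb P(\zeta>t_k)\le\delta_k+\mathbb P\Big(\sup_{t\le T}|X^1_t-X^0_t|\ge r_k\Big),\qquad k\le n.\tag{4.4}$$

We now use that $\alpha$ is a function of $W$. The $\sigma$-fields $\mathcal H_s:=\sigma(W_r-W_s:r\ge s)$ increase to $\sigma(W)$ as $s\downarrow0$. By martingale convergence and bounded convergence,
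$$\mathbb E\int_0^T|\alpha_t(W^1)-\alpha_t(W^0)|^2dt=2\int_0^T\mathbb E\big|\alpha_t-\mathbb E[\alpha_t\mid\mathcal H_s]\big|^2dt\to0.$$
By Doob's inequality, $\mathbb E\sup_{t\le T}|X^1_t-X^0_t|^2$ is at most $Cs$ plus $C$ times this quantity. Letting $n\to\infty$ in (4.4) gives $\mathbb P(\zeta>t_k)\le\delta_k$. Now let $k\to\infty$. ∎

**Corollary 4.1.** *For the cost $\hat g$, $V(t,0)=0$ for all $t<T$. For the cost $\tilde g$, $V=0$ on $[0,t_*]\times\mathbb R^d$.*

*Proof.* Fix $\alpha\in\mathcal A_t$. For $\hat g$, shift time by $t$ and extend the control arbitrarily. By Proposition 4.1, $X^{t,0,\alpha}$ a.s. enters a trap centered in $\bigcup_kZ_k(0)$ before time $T$. Let $\tau_n$ be the first entrance time into such a trap of level at most $n$, capped at $T$. Since $\hat g=0$ on these traps, $\mathbb E\hat g(X_{\tau_n})\to0$.

For $\tilde g$, condition on the path up to time $t_*$. The state then evolves from $X_{t_*}$ under a control in $\mathcal A_{t_*}$; see [3, Section 2]. Proposition 4.1 applies at this starting point. Let $\tau_n$ be the first time $r$ such that, for some $k\le n$, we have $r\in t_*+I_k$ and $X_r$ lies in a trap of level $k$. Cap $\tau_n$ at $T$, and conclude as before. ∎

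## 5. Lower Bound for $U$

We treat two situations together:

- (I) $g=\hat g$, the initial point is $(t,0)$ with $t<T$, and $\bar t:=t$;
- (II) $g=\tilde g$, the initial point is $(t,x)$ with $t\le t_*$, and $\bar t:=t_*$.

In both, stopping in $[t,\bar t]$ costs $1$. Fix $a_0\in M$.

**Lemma 5.1.** *There are times $s>\bar t$, arbitrarily close to $\bar t$, and controls $\alpha\in\mathcal A_t$ equal to $a_0$ on $[t,s)$, such that*
$$\mathbb P\big(g(r,X_r)=1\text{ for all }r\in[s,T]\big)\ge1-C\delta_1.$$

*Proof.* (I) Take any $s\in(t,T)$ and a large $n$. We apply Lemma 2.3 to the points $z\in Z_k(0)$, $k\le n$, with radii $(\rho_z,L_z)=(2\rho_k,L_k/2)$. We add the origin as one more center, with radii $(2\delta_{n+1},b_n/2)$.

The balls $B(z,L_k/2)$ of level $k$ are disjoint and lie in the shell $\{b_k/2<|y|<2\delta_k\}$. For $k\le n$, these shells are disjoint from one another and from $B(0,b_n/2)$. By the definition of $\rho_k$ and (3.3), we may take $\lambda=2^{2\gamma+2}\delta_1$. The ball $\bar B(0,2\delta_{n+1})$ contains all shells of level $k>n$, so $\{\hat g<1\}\subseteq O$.

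It remains to bound $\mathbb P(X_s\in O^+)$. The density of $X_s=a_0(W_s-W_t)$ is at most $C|y|^{-d}$, whatever $s$ is. The level $k$ part of $O^+$ has volume at most $CL_k^{2d/\gamma}$. Its probability is thus at most $Cb_k^{-d}L_k^{2d/\gamma}\le\delta_k$. The part around the origin lies in $B(0,b_n)$, which has probability at most $\delta_1$ for large $n$. Since $\sum_k\delta_k\le2\delta_1$, the claim follows.

(II) Take $s=t_*+t_n/4$. For $k=n,n-1,\dots,1$, use on $[t_*+t_k/4,t_*+2t_k]$ the control of Lemma 2.3 for the set $Z_k$, with radii $(2\rho_k,L_k/2)$ and $\lambda=2^{2\gamma+2}\delta_k$. Use $a_0$ at all other times.

The set $O^+$ of level $k$ is periodic, with volume at most $CL_k^{2d/\gamma}$ in each period cell. The control equals $a_0$ for a time $t_k/8$ before $t_*+t_k/4$. So the density of $X_{t_*+t_k/4}$ modulo $4\mathbb Z^d$ is at most $Ct_k^{-d/2}$, and
$$\mathbb P(X_{t_*+t_k/4}\in O^+)\le Ct_k^{-d/2}L_k^{2d/\gamma}\le\delta_k.$$
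Summing the bounds of Lemma 2.3 over $k$ gives the claim. ∎

**Proposition 5.1.** *In both situations, $U\ge1-C\delta_1$ at the initial point.*

*Proof.* Fix $\pi\in\Pi_{t,T}$, and let $\tau$ be its response to the constant control $a_0$. Since $\mathbb P(\bar t<\tau\le s)\to0$ as $s\downarrow\bar t$, we can take $s$ and $\alpha$ from Lemma 5.1 with $\mathbb P(\bar t<\tau\le s)\le\delta_1$. By (3.1) at the times $\bar t$ and $s$,
$$\{\bar t<\pi[\alpha]\le s\}=\{\bar t<\tau\le s\}\quad\text{a.s.}$$
Outside this event and the exceptional event of Lemma 5.1, the stopper pays $1$. ∎

**Remark 5.1.** The vanishing of $V$ is specific to Brownian-adapted controls. In situation (I), the laws of the processes in Lemma 5.1 are tight as $s\downarrow t$. Under any limit law, the state is a martingale whose covariance density lies in the convex hull of $\{aa':a\in M\}$. By the portmanteau theorem, it stays in the closed set $\{\hat g=1\}$ throughout $[t,T]$ with probability at least $1-C\delta_1$. By Proposition 4.1, every control in $\mathcal A_t$ leaves this set immediately.

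## 6. Non-existence and Existence of the Value

**Theorem 6.1.** *Let $M$ be a compact set of invertible matrices satisfying (A1) and (A2), and let $\varepsilon\in(0,1)$.*

*(i) There is an upper semicontinuous $g:\mathbb R^d\to[0,1]$, of class $C^\infty$ off the origin, such that $V(t,0)=0$ and $U(t,0)\ge1-\varepsilon$ for all $t\in[0,T)$.*

*(ii) For each $t_*\in[0,T)$ there is an upper semicontinuous $g:[0,T]\times\mathbb R^d\to[0,1]$, of class $C^\infty$ off $\{t=t_*\}$, such that $V=0$ and $U\ge1-\varepsilon$ on $[0,t_*]\times\mathbb R^d$.*

*Proof.* Take $\delta_1$ small enough, and combine Corollary 4.1 with Proposition 5.1. In the original coordinates, the costs are $\hat g(Sx)$ and $\tilde g(t,Sx)$. ∎

We now show that neither hypothesis can be omitted from part (i). By time homogeneity, it suffices to prove the next two results at $t=0$.

**Proposition 6.1.** *If (A1) fails, in particular if $d=1$, then $U=V$ for every bounded Borel $g:\mathbb R^d\to\mathbb R_+$.*

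*Proof.* Choose $a_0\in M$ so that $aa'=\lambda(a)a_0a_0'$ with $\lambda\ge1$ on $M$. The constant control $a_0$ gives
$$V(0,x)\ge\inf_{\tau\in\mathcal T_0}\mathbb Eg(x+a_0W_\tau).$$
Fix $\tau\in\mathcal T_0$. Being predictable, it is a.s. equal to a stopping time $\tau(W)$ of the raw filtration. For any control, set $\Lambda_s:=\int_0^s\lambda(\alpha_r)dr\ge s$. By Lévy's characterization, $X_s=x+a_0B_{\Lambda_s}$ for a Brownian motion $B$.

The clock $\Lambda$ can be computed from the quadratic variation of $X$. Hence $\pi[\alpha]:=\Lambda^{-1}(\tau(B))\le T$ is a stopping rule of the path of $X$, and is admissible. Its expected cost is $\mathbb Eg(x+a_0W_\tau)$ for every $\alpha$. Thus $U(0,x)\le V(0,x)$. ∎

Let $\mathcal G$ be the class of bounded upper semicontinuous functions $g:\mathbb R^d\to\mathbb R_+$ that are continuous off the origin.

**Proposition 6.2.** *Suppose that the ranges of all the matrices $a-\tilde a$, for $a,\tilde a\in M$, lie in one line $\mathbb Re$, where $|e|=1$. Then $U=V$ for every $g\in\mathcal G$.*

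Two controlled processes from the same point now differ by a scalar martingale. This permits an $L^1$ estimate like those used for pathwise uniqueness in dimension one; see [13].

*Proof.* By Proposition 6.1 we may assume $d\ge2$. Fix $x$ and $\varepsilon>0$. In this proof, constants may also depend on $x$ and $\sup g$. The values $U(0,x)$ and $V(0,x)$ change little under a uniformly small change of $g$, or under a bounded change outside a large ball. We may therefore assume that $g$ is smooth off the origin and has compact support.

**Step 1: smooth approximations.** Put $c_m:=\sup_{B(0,1/m)}g$ and $g_m:=g+\chi(m\,\cdot)(c_m-g)$. These functions are smooth and decrease to $g$. Let $\beta$ be smooth and nondecreasing, with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[\varepsilon,\infty)$. Let $K$ be smooth off the origin and constant near infinity, with $K(y)\ge C_0(|\nabla^2g(y)|+|y|^{-2})$ for a large constant $C_0$. Consider
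$$\partial_t\phi_m+\max_a\mathcal L^a\phi_m=(1-\chi(m\,\cdot))\,K\,\beta(\phi_m-g_m),\qquad\phi_m(T,\cdot)=g_m.\tag{6.1}$$

We use two facts from the Evans–Krylov theory of convex uniformly parabolic equations [12, 22]. First, (6.1) has a bounded classical solution, and $\partial_t\phi_m$ and $\nabla^2\phi_m$ are bounded and uniformly Hölder continuous. Second, the interior Hölder norms of these derivatives are controlled by $\sup|\phi_m|$ and the local data.

By the maximum principle, $0\le\phi_m\le\sup g$, and $\phi_m$ decreases to a limit $\phi$. Away from the origin, the equation is eventually independent of $m$. Hence $\partial_t\phi_m$ and $\nabla^2\phi_m$ converge locally uniformly on $[0,T)\times(\mathbb R^d\setminus\{0\})$.

The function $\phi_m$ is a supersolution of (3.2) with obstacle $g_m$. It therefore dominates the value for the cost $g_m\ge g$, and so
$$\phi_m(0,x)\ge U(0,x).\tag{6.2}$$
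Next let $|y_0|>2/m$. By the choice of $K$, the function
$$g(y)+\varepsilon+4(\sup g)\,|y-y_0|^2/|y_0|^2$$
is a supersolution of (6.1) on $[0,T]\times\bar B(y_0,|y_0|/2)$. It dominates $\phi_m$ on the parabolic boundary, so $\phi_m(t,y_0)\le g(y_0)+\varepsilon$. The maximum principle on $B(0,3/m)$ then gives $\phi_m(t,0)\le\sup_{\bar B(0,3/m)}g+\varepsilon$. By upper semicontinuity,
$$\phi\le g+\varepsilon\quad\text{everywhere}.\tag{6.3}$$

**Step 2: a sequence of controls.** Define
$$f_m(t,y,a):=(\partial_t\phi_m+\mathcal L^a\phi_m)^-(t,y),\qquad J_m(\alpha):=\mathbb E\int_0^Tf_m(t,X^{0,x,\alpha}_t,\alpha_t)\,dt.$$
By (6.1), $\min_af_m=0$. Put $s_n:=2^{-n}\min(1,\sqrt T)$. Choose $m_n\uparrow\infty$ so that
$$|f_{m_{n+1}}-f_{m_n}|\le\varepsilon2^{-n}\quad\text{on }[0,T-s_n^2]\times\{s_n\le|y|\le1/s_n\}\times M.\tag{6.4}$$
Let $\alpha^1$ be a sampled feedback with $J_{m_1}(\alpha^1)\le\varepsilon$. Given $\alpha^n$, with state $X^n$, we construct $\alpha^{n+1}$ and its state $X^{n+1}$ by repeating three phases:

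- (A) use the sampled feedback for $f_{m_{n+1}}$ until $|X^{n+1}|\ge2s_n$;
- (B) keep using it until $X^{n+1}=X^n$;
- (C) use $\alpha^n$ until $|X^{n+1}|\le s_n$.

By continuity of paths, there are finitely many phases. From the time
$$\vartheta:=(T-s_n^2)\wedge\inf\{t:|X^{n+1}_t|\ge1/s_n\}$$
on, we use only the sampled feedback. During phase (C) the two states coincide and (6.4) applies. With a fine enough grid, Remark 2.2 gives
$$J_{m_{n+1}}(\alpha^{n+1})\le J_{m_n}(\alpha^n)+(T+1)\varepsilon2^{-n}.$$
Hence $J_{m_n}(\alpha^n)\le(T+2)\varepsilon$ for all $n$.

**Step 3: convergence.** By hypothesis, $X^{n+1}-X^n=Ne$ for a real martingale $N$. In phases (B) and (C) it does not change sign, so these phases contribute nothing to $\mathbb E|N_T|$. Each phase (A) has conditional expected length at most $Cs_n^2$, and so contributes at most $Cs_n$ conditionally on its start. The interval $[\vartheta,T]$ also contributes at most $Cs_n$, because $\mathbb E[T-\vartheta]\le Cs_n^2$.

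Every completed phase (A), except possibly the first, is an upcrossing of $[s_n,2s_n]$ by $|X^{n+1}|$. Since $d\ge2$ and $M$ is a compact set of invertible matrices, there is $\theta\in(0,1)$ with $(2-\theta)\|a\|^2\le|a|^2$ on $M$. Then $\mathcal L^a(\eta+|y|^2)^{\theta/2}\ge0$ for all $\eta>0$, so $|X^{n+1}|^\theta$ is a submartingale. By Doob's upcrossing inequality, the expected number of phases (A) is at most $Cs_n^{-\theta}$. Thus $\mathbb E|N_T|\le Cs_n^{1-\theta}$. Itô's isometry and Hölder's inequality give
$$\mathbb E\int_0^T|\alpha^{n+1}_t-\alpha^n_t|^2dt=\mathbb EN_T^2\le(\mathbb E|N_T|)^{2/3}(\mathbb EN_T^4)^{1/3}\le Cs_n^{2(1-\theta)/3}.$$
Therefore $\alpha^n$ converges in $L^2(dt\otimes d\mathbb P)$ to some $\alpha\in\mathcal A_0$. Let $X:=X^{0,x,\alpha}$.

For any $\tau\in\mathcal T_0$ and any $j$, the monotonicity of $(\phi_m)$, Itô's formula and (6.2) give
$$\mathbb E\phi_j(\tau,X_\tau)=\lim_n\mathbb E\phi_j(\tau,X^n_\tau)\ge\liminf_n\mathbb E\phi_{m_n}(\tau,X^n_\tau)\ge U(0,x)-(T+2)\varepsilon.$$
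Let $j\to\infty$ and use (6.3). We obtain $V(0,x)\ge U(0,x)-(T+3)\varepsilon$. ∎

For two actions, these results cover all cases.

**Theorem 6.2.** *Let $d\ge1$ and $M=\{a_0,a_1\}$, with $a_0,a_1$ invertible. Then $U=V$ on $[0,T]\times\mathbb R^d$ for every $g\in\mathcal G$ if and only if $a_0a_0'$ and $a_1a_1'$ are proportional or $\operatorname{rank}(a_1-a_0)\le1$. In all other cases,*
$$\sup\{U(0,0)-V(0,0):\ g\in\mathcal G,\ 0\le g\le1\}=1.$$

*Proof.* Sufficiency follows from Propositions 6.1 and 6.2. In all other cases, (A1) and (A2) hold by Remark 2.1, and Theorem 6.1(i) applies. ∎

**Remark 6.1.** The control sets $\{I,\operatorname{diag}(2,1)\}$ and $\{I,\operatorname{diag}(2,-1)\}$ have the same diffusion matrices, and hence the same obstacle problem (3.2). By Theorem 6.2, the first game has a value for every $g\in\mathcal G$, and the second does not.

## Appendix A. Proofs for Sections 2 and 3

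### A.1. Proof of Lemma 2.1

The operator $F(N):=-\min_a\frac12\operatorname{Tr}[aa'N]$ is uniformly elliptic and positively homogeneous. By [1, Theorem 3], the equation $F(\nabla^2\Phi)=0$ has a viscosity solution on $\mathbb R^d\setminus\{0\}$ of one of two types:

- $\Phi$ is homogeneous of degree $-\gamma\ne0$, and $\gamma\Phi>0$; or
- $\Phi+\log|\cdot|$ is homogeneous of degree $0$, in which case we set $\gamma:=0$.

Since $F$ is convex, $\Phi$ is $C^2$ by the Evans–Krylov theorem [5, Chapter 6].

Fix $a\in M$. The function $y\mapsto\Phi(ay)$ is subharmonic off the origin, because $\mathcal L^a\Phi\ge0$. In polar coordinates it equals $r^{-\gamma}f$ or $-\log r+f$, for a function $f$ on the unit sphere. With $\Delta_S$ the spherical Laplacian, subharmonicity reads, respectively,
$$(\gamma+2-d)\,\gamma f+\Delta_Sf\ge0\qquad\text{or}\qquad(2-d)+\Delta_Sf\ge0.$$
Integrating over the sphere gives $\gamma\ge d-2$ in both cases.

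If $\gamma=d-2$, then $\Delta_Sf\ge0$, so $f$ is constant. Then $\Phi(x)$ is a strictly decreasing function of $x'(aa')^{-1}x$, for every $a\in M$. These quadratic forms have the same level sets and are therefore proportional, contrary to (A1). Hence $\gamma>d-2\ge0$, and $\Phi>0$. ∎

### A.2. Proof of Lemma 3.1

We drop the index $k$, and write $\delta':=\delta_{k+1}$ and $J:=\lceil(\delta')^{-3}\rceil$. The construction is a lattice version of Matérn's hard-core thinning.

Let $m$ be the number of points of $\mathbb Z^d$ in $\bar B(0,\ell)$. Mark the sites of the torus $(\mathbb Z/4h^{-1}\mathbb Z)^d$ independently, each with probability $1/m$. Keep a marked site if no other site within distance $\ell$ of it is marked. A given site is kept with probability
$$p:=m^{-1}(1-m^{-1})^{m-1}\ge c\ell^{-d}.$$
Let $Z$ be the periodic extension of the set of kept sites, multiplied by $h$. Its points are more than $L$ apart.

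For sites $i,\tilde\imath$ at torus distance greater than $2\ell$, put
$$H(i,\tilde\imath):=(2J)^{-d}\sum_{j\in\{-J,\dots,J-1\}^d}\psi(h(i+j))\,\psi(h(\tilde\imath+j)).$$
The two factors in each term are independent and centered, so $\mathbb EH=0$. Since $\ell\le J\le h^{-1}$, the sum depends on at most $CJ^d$ marks, and changing one mark changes $H$ by at most $C\ell^dJ^{-d}$.

The bounded differences inequality [15] states that a function of independent variables, with oscillation at most $c_n$ in the $n$-th variable, exceeds its mean by $u$ with probability at most $\exp(-2u^2/\sum_nc_n^2)$. Here $J^d\ge(\delta')^{-6}$, and $\ell^{2d}\le b^{-2}\le1/\delta'$ by (3.3). Therefore
$$\mathbb P(H>\delta')\le\exp\big(-c(\delta')^2J^d\ell^{-2d}\big)\le\exp\big(-c(\delta')^{-3}\big).$$
There are at most $(4/h)^{2d}\le\exp(C(\delta')^{-2})$ pairs of sites. So some choice of marks satisfies $H(i,\tilde\imath)\le\delta'$ for all pairs at torus distance greater than $2\ell$. Fix such a choice.

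Finally, let $3L\le|x-\tilde x|\le1$. Write $y=h(j+u)$ with $j\in\mathbb Z^d$ and $u\in[0,1)^d$. The left side of (3.4) equals
$$\int_{[0,1)^d}H\big(\lfloor x/h+u\rfloor,\lfloor\tilde x/h+u\rfloor\big)\,du.$$
The Euclidean distance between the two arguments lies in $[3\ell-\sqrt d,\ h^{-1}+\sqrt d]$. It therefore equals their torus distance and exceeds $2\ell$. This proves (3.4). ∎
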